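# Gaussian Width Determines the Regret of Bandwidth-Limited Distributed Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributed online convex optimization when each learner can send and receive only $b$ bits per round. We determine the minimax regret against an adaptive adversary for every convex decision set and every connected network. Consider $n$ learners, $G$-Lipschitz losses, a network of diameter $\Delta$, and a set in $\mathbb R^d$ with radius $D$ and Gaussian width $w$. For all $T\ge\max\{\Delta,d/b\}$, the minimax regret is $\Theta\big(nG(D\sqrt{\Delta T}+w\sqrt{T/b})\big)$, with universal constants. When the second term dominates and $T\to\infty$, its leading constant is $\sqrt{2/\ln2}$, up to a factor $1-1/n$. A truncated width describes the case $bT<d$ up to one logarithm. The upper bounds come from a variant of Follow-the-Perturbed-Leader whose perturbation absorbs the quantization noise. The lower bounds allow arbitrary codes, memory and randomization, and use an adversary that forces a learner to track a volume-expanding dynamical system.

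## Introduction

In distributed online convex optimization (D-OCO), $n$ learners occupy the vertices of a connected graph. In round $t$, learner $i$ selects $x_{t,i}$ from a convex set $\mathcal K\subset\mathbb R^d$ and then observes its own convex loss $f_{t,i}$. It is judged on the losses of the whole network:

$$\mathrm{Regret}_i=\sum_{t=1}^T\sum_{j=1}^n f_{t,j}(x_{t,i})-\min_{x\in\mathcal K}\sum_{t=1}^T\sum_{j=1}^n f_{t,j}(x).\tag{1}$$

Wang et al. (2023) brought Follow-the-Perturbed-Leader (FPL) to this setting. Their method D-FPL has $O(\sqrt{dT})$ regret on a fixed network. Its sampled and blocked version, D-OSPA, has $O(\sqrt d\,T^{2/3})$ regret for smooth losses, with one linear optimization per round on average. Both transmit vectors of $d$ real numbers. When comparing communication costs, Wang et al. regard the dimension factor as a side effect of FPL and note that its removal is open.

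We look at this factor from the side of communication. FPL adds a large random vector to gradients that were transmitted at full precision, so most of that precision should be unnecessary. This raises two questions. How many bits does learning over a given set $\mathcal K$ require? And is the cost of the perturbation unavoidable once bits are counted?

Both answers are given by the Gaussian width

$$w=w(\mathcal K)=\mathbb E\max_{x\in\mathcal K}\langle\zeta,x\rangle,\qquad \zeta\sim\mathcal N(0,I_d),$$

which is also the cost of a unit Gaussian perturbation in FPL. Our contributions are as follows.

- For every decision set and network, and all $T\ge\max\{\Delta,d/b\}$, we prove that the minimax regret is
$$\Theta\Big(nG\big(D\sqrt{\Delta T}+w\sqrt{T/b}\big)\Big).\tag{2}$$
The lower bound places no restriction on how messages are formed.
- We identify the leading constant $\sqrt{2/\ln 2}$ of the bandwidth term for large networks and long horizons. It is the same for every convex set.
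- We extend (2) to $bT<d$, up to a factor $\log T$.
- We show that one bit per round suffices for the guarantees of D-FPL and D-OSPA. Our projection-free variant of D-FPL is minimax optimal whenever $b\Delta\le w/D$ in the range of (2).

## Related Work

This section reviews communication in D-OCO and the earlier ideas on which our proofs draw.

### Communication in D-OCO

With real-valued messages and a gossip matrix of spectral gap $\rho$, Wan et al. (2024) obtain $O(n\rho^{-1/4}\sqrt{T\log n})$ regret and a nearly matching lower bound. The first term of (2) reflects the same effect of delay, and its proof is standard.

Compressed communication has been studied by Tu et al. (2022), Yang, Li, and Zhang (2026), Zhou et al. (2026), and Yang et al. (2026), among others. There, messages pass through a given compressor, and the bounds do not depend on the shape of $\mathcal K$. For explicit bit budgets, Mayekar and Tyagi (2020) prove a $\sqrt{d/b}$ slowdown in Euclidean stochastic optimization when each gradient is quantized separately. Van der Hoeven, Hadiji, and van Erven (2022) transfer this bound to online learning. Such bounds do not cover a sender that encodes its entire history. The counting argument of Tsitsiklis and Luo (1987) allows arbitrary protocols, but concerns a fixed objective.

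The geometry of the domain appears in several upper bounds. Acharya et al. (2019) reduce communication for statistical learning over $\ell_1$ and trace-norm balls. Gaussian width controls one-bit estimation (Plan and Vershynin 2013), private optimization (Talwar, Thakurta, and Zhang 2014), and gradient sketching (Kasiviswanathan 2021). We know of no earlier regret lower bound in terms of Gaussian width that holds for every convex set and arbitrary protocols.

### Perturbed Leaders and Data-Rate Theorems

FPL (Kalai and Vempala 2005) was analyzed through Gaussian smoothing by Abernethy et al. (2014). Hazan and Minasyan (2020) combined it with sampling and blocking for smooth losses. Weibel et al. (2026) and Aggarwal (2026) prove lower bounds on linear optimization calls in high dimension. Our lower bounds concern bits and allow unlimited computation.

Our upper bound combines known tools. These are perturbations that shrink with the remaining time (Rakhlin, Shamir, and Sridharan 2012; Kobzar, Kohn, and Wang 2020), the treatment of injected noise as a perturbation (Agarwal and Singh 2017), and Gaussian codebooks (see, e.g., Gandikota et al. 2021).

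Our lower bound borrows the volume argument behind the data-rate theorem of control theory (Tatikonda and Mitter 2004; Nair and Evans 2004). The new ingredient is an adversary whose rate of volume expansion is governed by the Laplacian of the FPL potential.

## Main Results

We specify the model, describe the method, and then state the lower bounds.

### Preliminaries

**Assumption 1.** *The set $\mathcal K\subset\mathbb R^d$ is convex and compact. Its smallest enclosing Euclidean ball has radius $D>0$ and is centered at the origin.*

The centering is only a translation. Note that $\operatorname{diam}\mathcal K\ge D$, and hence $D/\sqrt{2\pi}\le w\le D\sqrt d$.

**Assumption 2.** *Each $f_{t,i}$ is convex and $G$-Lipschitz on a neighborhood of $\mathcal K$. The adversary chooses the losses of round $t$ after seeing that round's decisions. It may know the random bits drawn so far, but not future ones.*

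**Assumption 3.** *The graph is known, has $n\ge2$ vertices, and has diameter $\Delta$. At the end of each round, every learner transmits a word of $b\ge1$ bits and listens to one neighbor of its choice. The learners have shared randomness.*

Remark 3 treats capacities on edges. Our method needs only a subgradient at the played point, while our lower bounds let each learner see its entire loss.

**Definition 1.** *The minimax regret is $\mathcal R_T=\inf\sup\max_i\mathbb E[\mathrm{Regret}_i]$, where the infimum is over all protocols and the supremum is over all adversaries.*

Let $\mathcal M(z)=\max_{x\in\mathcal K}\langle z,x\rangle$, and let the linear optimization oracle $\mathcal O_{\mathcal K}(z)$ return a maximizer. Throughout, $\zeta$ denotes an independent standard Gaussian vector. Constants in $O,\Omega,\Theta$ are universal unless stated otherwise.

**Definition 2.** *An $\eta$-base is a convex function $\phi\ge\mathcal M$ whose gradient is $\eta$-Lipschitz and takes values in $\mathcal K$. Its perturbed potential is*

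$$\Phi(z,s)=\mathbb E\,\phi(z+s\zeta),\qquad s\ge0.$$

The symbols $\nabla\Phi$ and $\nabla^2\Phi$ denote derivatives in $z$. We use two bases.

- The **regularized base** is $\phi(z)=\max_{x\in\mathcal K}\{\langle z,x\rangle+(D^2-\|x\|^2)/(2\eta)\}$. Its gradient is the projection of $\eta z$ onto $\mathcal K$, and $\phi(0)\le D^2/(2\eta)$.
- The **projection-free base** is $\phi(z)=\mathbb E\,\mathcal M(z+D\zeta/\eta)$. Its Hessian $(\eta/D)\,\mathbb E[\mathcal O_{\mathcal K}(z+D\zeta/\eta)\zeta^\top]$ has norm at most $\eta$, and $\phi(0)=wD/\eta$. In this case
$$\nabla\Phi(z,s)=\mathbb E\,\mathcal O_{\mathcal K}\Big(z+\sqrt{s^2+D^2/\eta^2}\,\zeta\Big).\tag{3}$$

Let $\mu_N$ be the expected maximum of $N$ independent standard normal variables. We use the following standard facts (Boucheron, Lugosi, and Massart 2013).

- This maximum has variance at most $1$. Also, $\mu_N\ge\mu_2=1/\sqrt\pi$ for $N\ge2$, and $\mu_N^2/(2\ln N)\to1$.
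- A finite set $U$ of unit vectors satisfies $\mathbb E\max_{u\in U}|\langle\zeta,u\rangle|\le\sqrt{2\ln(2|U|)}$.
- A finite $\delta$-separated set $F$ satisfies $w(F)=\Omega(\delta\sqrt{\ln|F|})$ (Sudakov's inequality).

### Methods

#### Coded Follow-the-Perturbed-Leader

To encode a vector $g$ with $\|g\|\le1$, a learner first draws a unit vector $u$ with mean $g$. It takes $u=\pm g/\|g\|$ with probabilities $(1\pm\|g\|)/2$, using any axis if $g=0$. The shared randomness supplies independent standard Gaussian vectors $\xi_{l,a}$ for $l\le q$ and $a\le N$, where $N\ge2$ is a power of two. The message and its decoding are

$$a_l=\operatorname*{argmax}_{a\le N}\langle u,\xi_{l,a}\rangle\quad(l\le q),\qquad \hat g=\frac1{q\mu_N}\sum_{l=1}^q\xi_{l,a_l}.\tag{4}$$

The message has $q\log_2N$ bits. Orthogonally to $u$, the decoding error is Gaussian with variance $\sigma^2=1/(q\mu_N^2)\le\pi$ in each direction. Each time a message is added to the gradient sum, we remove the same amount of variance from the perturbation.

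Rounds are grouped into blocks of length $m\ge\Delta$, and the last block is padded with zero losses. One random learner speaks after each block. Its message is relayed unchanged, so quantization errors do not build up along paths.

> **Algorithm 1: Coded Follow-the-Perturbed-Leader (C-FPL)**
>
> **Input:** an $\eta$-base $\phi$, block length $m\ge\Delta$, and $q,N$ with $q\log_2N\le(m-\Delta+1)b$
>
> **Initialization:** $J=\lceil T/m\rceil$, $s_k=\sigma\sqrt{J-k}$, $\hat z_0=0$, $y_{-1}=y_0=\nabla\Phi(0,s_0)$
>
> **for** $k=1$ to $J$ **do**
> 1. All learners play $x_k=y_{k-2}$ throughout block $k$.
> 2. If $k\ge2$, they relay the message of block $k-1$ during block $k$. They then set $\hat z_{k-1}=\hat z_{k-2}+\hat g_{k-1}$ and $y_{k-1}=\nabla\Phi(\hat z_{k-1},s_{k-1})$.
> 3. Each learner $j$ forms $g_{k,j}=-\frac1{mG}\sum_{t\in\text{block }k}\nabla f_{t,j}(x_k)$.
> 4. A uniformly random speaker $j_k$ and fresh codebooks are drawn from the shared randomness. The speaker encodes $g_{k,j_k}$ by (4), which defines $\hat g_k$.
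>
> **end for**

In Step 2, each learner listens to its parent in a breadth-first tree rooted at the speaker and repeats the last word it heard. Word $p$ reaches everyone within $p+\Delta-1$ rounds, so the message arrives in time.

**Theorem 1.** *Under Assumptions 1–3, for every learner $i$, Algorithm 1 satisfies*

$$\mathbb E[\mathrm{Regret}_i]\le nGm\Big(2s_0w+3\sqrt{\eta Js_0w}+\phi(0)+6\eta J+3D\sqrt J\Big).\tag{5}$$

*In particular, let $T\ge\Delta$, $m=2\Delta$, $N=2$ and $q=(\Delta+1)b$.*

- *The regularized base with $\eta=D/\sqrt J$ gives $O\big(nG(D\sqrt{\Delta T}+w\sqrt{T/b})\big)$.*
- *The projection-free base with $\eta=\sqrt{wD/J}$ gives $O\big(nG(\sqrt{wD\Delta T}+w\sqrt{T/b})\big)$.*

**Remark 1.** The bound for D-FPL is $O(n^{5/4}\rho^{-1/2}GD\sqrt{dT})$. We have $w\le D\sqrt d$, and the usual mixing bound gives $\Delta=O(\rho^{-1}\log n)$. Thus the projection-free version is at least as good with $b=1$. Unlike D-FPL, it uses shared randomness and routing.

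#### One Linear Optimization per Round

As in Hazan and Minasyan (2020) and Wang et al. (2023), the expectation in (3) can be sampled.

**Corollary 1.** *Suppose the losses are also $\beta$-smooth and fixed in advance. Use the projection-free base with $\eta=\sqrt{wD/J}$, $2\Delta\le m\le T$, $N=2$ and $q=(m-\Delta+1)b$. In each block, replace $x_k$ by the average of $m$ fresh shared samples from (3). Then*

$$\mathbb E[\mathrm{Regret}_i]=O\Big(nG\sqrt{wDmT}+nGw\sqrt{T/b}+n\beta D^2T/m\Big).$$

For $m$ of order $T^{1/3}$, this retains the $T^{2/3}$ rate of D-OSPA with one bit per round and, on average, one linear optimization per round.

### Lower Bounds

**Theorem 2.** *Under Assumptions 1–3, for all $T\ge\max\{\Delta,d/b\}$,*

$$\mathcal R_T=\Theta\Big(nG\big(D\sqrt{\Delta T}+w\sqrt{T/b}\big)\Big).$$

**Remark 2.** All our lower bounds use linear losses, so smoothness cannot improve them. The adversary looks only at the decisions of one learner. Consequently, for a deterministic protocol the bounds hold on some fixed loss sequence. We do not claim them for randomized protocols facing an oblivious adversary.

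The next theorem gives the constant of the bandwidth term.

**Theorem 3.** *For every $\epsilon>0$ there is $C_\epsilon$, depending only on $\epsilon$, such that under Assumptions 1–3,*

$$\liminf_{T\to\infty}\frac{\mathcal R_T}{nG\sqrt T}\ge\Big(1-\frac1n\Big)\Big(w\sqrt{\frac2{b\ln2}}-5D\Big),$$

$$\limsup_{T\to\infty}\frac{\mathcal R_T}{nG\sqrt T}\le(1+\epsilon)\,w\sqrt{\frac2{b\ln2}}+C_\epsilon D\sqrt\Delta.$$

The two sides agree to first order as $n\to\infty$ and $w/(D\sqrt{b\Delta})\to\infty$.

When $bT<d$, part of the width may come from scales too fine to affect the regret. We discard these scales by defining

$$w_B=\sup\{w(F):F\subset\mathcal K,\ |F|\le2^{B+1}\}.$$

**Theorem 4.** *Under Assumptions 1–3, there are universal $c,C>0$ such that for all $d$, $b$ and $T\ge\Delta$,*

$$c\Big(D\sqrt{\Delta T}+\frac{w_{bT}}{\ln(2T)}\sqrt{\frac Tb}\Big)\le\frac{\mathcal R_T}{nG}\le C\Big(D\sqrt{\Delta T}+w_{bT}\sqrt{\frac Tb}\Big).$$

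**Remark 3.** Suppose instead that each edge carries $b$ bits per direction per round, and let $\lambda$ be the edge connectivity. Give zero losses to the smaller side of a minimum cut. That side receives $\lambda b$ bits per round in total, so the proofs below apply with $\lambda b$ in place of $b$ and $n/2$ in place of $n-1$. Hence Theorem 2 also holds in this model when $\lambda=O(1)$, as on cycles, planar grids and trees.

For general $\lambda$, the bidirected graph has $\lambda$ arc-disjoint spanning arborescences from every root (Edmonds 1973). Splitting each message among them gives Theorem 1 with $(b,\Delta)$ replaced by $(\lambda b,n)$. For $T\ge\max\{n,d/(\lambda b)\}$, the minimax regret is therefore $\Theta(nGw\sqrt{T/(\lambda b)})+O(nGD\sqrt{nT})$.

## Theoretical Analysis

The main difficulty lies in the lower bound.

> A sender with memory can summarize its history and spend its bits on whichever directions currently matter. For a general convex set, these directions change during the game.

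Our adversary follows these directions by using the learner's own potential. We first record its properties.

**Lemma 1.** *The function $\Phi$ is jointly convex, and it is infinitely differentiable for $s>0$. Its gradient $\nabla\Phi$ lies in $\mathcal K$ and is $\eta$-Lipschitz in $z$. Moreover,*

$$\mathbb E\,\Phi(z+\sigma\zeta,s)=\Phi\big(z,\sqrt{s^2+\sigma^2}\big),\tag{6}$$

$$\partial_s\Phi(z,s)=s\operatorname{tr}\nabla^2\Phi(z,s)\in[0,w]\qquad(s>0),\tag{7}$$

$$\mathbb E\,\mathcal M(z+s\zeta)\le\Phi(z,s)\le\phi(0)+\mathcal M(z)+sw.\tag{8}$$

*Proof.* The first claims and (6) follow from Gaussian convolution. We have $\partial_s\Phi=\mathbb E\langle\zeta,\nabla\phi(z+s\zeta)\rangle\le\mathbb E\mathcal M(\zeta)=w$. Gaussian integration by parts identifies this expectation with $s\operatorname{tr}\nabla^2\Phi\ge0$. Finally,
$$\mathcal M(z)\le\phi(z)\le\phi(0)+\langle\nabla\phi(z),z\rangle\le\phi(0)+\mathcal M(z),$$
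and $\mathcal M$ is subadditive. This gives (8). ∎

We also use the standard inequality, valid for any convex $F$ with an $\eta$-Lipschitz gradient,

$$\|\nabla F(z')-\nabla F(z)\|^2\le2\eta\big(F(z')-F(z)-\langle\nabla F(z),z'-z\rangle\big).\tag{9}$$

### Proof of Theorem 1

Let $g_k=\frac1n\sum_jg_{k,j}$, so that $\|g_k\|\le1$. By convexity,

$$\mathrm{Regret}_i\le nGm\Big(\mathcal M\Big(\sum_kg_k\Big)-\sum_k\langle g_k,x_k\rangle\Big).\tag{10}$$

Define $\hat z_J$ and $y_J$ by the formulas of Step 2. Let $\mathbb E_k$ condition on everything before the speaker $j_k$ is drawn.

**Lemma 2.** *We can write $\hat g_k=v_k+\sigma\zeta_k-\sigma\langle\zeta_k,u_k\rangle u_k$, where $u_k$ is a unit vector, $\mathbb E_kv_k=g_k$ and $\mathbb E_k\|v_k\|^2\le5$. The vector $\zeta_k$ is standard Gaussian and independent of the past and of $(u_k,v_k)$. Consequently, $\mathbb E_k\hat g_k=g_k$, and for every convex Lipschitz $F$,*

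$$\mathbb E_kF(\hat g_k)\le\mathbb E_kF(v_k+\sigma\zeta_k).\tag{11}$$

*Proof.* Condition on the speaker's unit vector $u_k$, which satisfies $\mathbb E_ku_k=g_k$. The indices in (4) depend only on the components of the codewords along $u_k$.

The component of $\hat g_k$ along $u_k$ is $v_k=\alpha u_k$, where $\mathbb E\alpha=1$ and $\mathbb E\alpha^2\le1+\sigma^2\le5$. The orthogonal component is independent of $\alpha$ and has law $\mathcal N(0,\sigma^2(I-u_ku_k^\top))$. Add to it an independent $\mathcal N(0,\sigma^2)$ multiple of $u_k$, and call the result $\sigma\zeta_k$. Jensen's inequality over this added variable gives (11). ∎

Write $\Phi_k=\Phi(\cdot,s_k)$, $z=\hat z_{k-1}$ and $\omega_k=(s_{k-1}-s_k)w$. By (11) and (6),

$$\mathbb E_k\Phi_k(\hat z_k)\le\mathbb E_k\Phi_{k-1}(z+v_k).\tag{12}$$

By smoothness, the right side is at most $\Phi_{k-1}(z)+\langle y_{k-1},g_k\rangle+5\eta/2$. Summing over $k$ and using (8), we get

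$$\mathbb E\mathcal M(\hat z_J)\le\phi(0)+s_0w+\tfrac52\eta J+\sum_k\mathbb E\langle g_k,y_{k-1}\rangle.\tag{13}$$

Next we bound the cost of playing $y_{k-2}$ instead of $y_{k-1}$. Put $y'=\nabla\Phi_k(z)$. By (7), $\Phi_{k-1}\le\Phi_k+\omega_k$. So the right side of (12) is also at most $\Phi_k(z)+\langle y',g_k\rangle+5\eta/2+\omega_k$, and (9) yields

$$\mathbb E_k\|y_k-y'\|^2\le2\eta\omega_k+5\eta^2.$$

Since $y_{k-1}=\mathbb E_\zeta\nabla\Phi_k(z+\sigma\zeta)$, Jensen's inequality and (9) give

$$\|y_{k-1}-y'\|^2\le2\eta\big(\Phi_{k-1}(z)-\Phi_k(z)\big)\le2\eta\omega_k.$$

Thus $\mathbb E\|y_k-y_{k-1}\|^2\le8\eta\omega_k+10\eta^2$. As $\sum_k\omega_k=s_0w$, the Cauchy–Schwarz inequality gives

$$\sum_k\mathbb E\langle g_k,y_{k-1}-x_k\rangle\le\sum_k\mathbb E\|y_k-y_{k-1}\|\le\sqrt{8\eta Js_0w}+\sqrt{10}\,\eta J.\tag{14}$$

Finally, $g_k-\hat g_k$ equals $-\sigma\zeta_k$ plus a martingale difference with second moment at most $5+\sigma^2\le9$. Hence

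$$\mathbb E\mathcal M\Big(\sum_kg_k\Big)\le\mathbb E\mathcal M(\hat z_J)+s_0w+3D\sqrt J.\tag{15}$$

Substituting (13)–(15) into (10) proves (5).

For the stated parameters, $\sigma^2\le2\pi/(mb)$ and $mJ\le3T$. Therefore $ms_0\le\sqrt{6\pi T/b}$ and $m\sqrt J\le\sqrt{3mT}$. The two special cases follow from $2\sqrt{\eta Js_0w}\le\eta J+s_0w$ and $D=O(w)$. ∎

### Proof of Corollary 1

Let $\tilde x_k$ be the sample average. Given the past, it has mean $x_k$ and $\mathbb E\|\tilde x_k-x_k\|^2\le D^2/m$. Inequalities (13)–(15) remain valid when gradients are taken at $\tilde x_k$. The right side of (10) gains one term $\langle\nabla f_{t,j}(\tilde x_k),\tilde x_k-x_k\rangle$ for each pair $(t,j)$. Since $f_{t,j}$ is fixed in advance, its expectation is

$$\mathbb E\langle\nabla f_{t,j}(\tilde x_k)-\nabla f_{t,j}(x_k),\tilde x_k-x_k\rangle\le\beta D^2/m.$$

Again $\sigma^2\le2\pi/(mb)$ and $mJ\le3T$, so the claim follows from (5). ∎

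### Proof of Theorem 2

The upper bound is Theorem 1. We prove the two terms of the lower bound separately.

#### The Delay Term

This is the usual argument for delayed feedback (Weinberger and Ordentlich 2002; Wan et al. 2024). Put $k=\lceil\Delta/2\rceil$. Among two vertices at distance $\Delta$, one vertex $i$ is at distance at least $k$ from at least $n/2$ learners.

Let $u$ be a unit vector along a diameter of $\mathcal K$. In the $l$-th full interval of $k$ rounds, give those distant learners the loss $G\varepsilon_l\langle u,x\rangle$, where the $\varepsilon_l$ are independent random signs. All other losses are zero.

The decisions of learner $i$ in interval $l$ are independent of $\varepsilon_l$, so its expected loss is zero. Khintchine's inequality, applied to the comparator, gives for all $T\ge\Delta$

$$\mathcal R_T\ge\frac{nG}2\cdot\frac D2\cdot k\sqrt{\frac{\lfloor T/k\rfloor}2}\ge\frac{nGD\sqrt{\Delta T}}{12}.\tag{16}$$

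#### The Bandwidth Term

Fix a learner $i$ and write $x_t=x_{t,i}$. Give it zero losses, and give every other learner the loss $-G\langle g_t,x\rangle$, where $\|g_t\|\le1$. Then $\mathrm{Regret}_i=(n-1)GR$, with

$$R=\mathcal M\Big(\sum_tg_t\Big)-\sum_t\langle g_t,x_t\rangle.$$

The adversary uses the regularized base with $\eta=D/\sqrt T$. It has three further parameters:

- a number $r>0$;
- a schedule $s_1\ge\dots\ge s_{T+1}\ge0$ with $s_T>0$;
- independent mean-zero random shifts $\nu_1,\dots,\nu_T\in\mathbb R^d$, which it keeps private.

It sets

$$z_t=\sum_{l\le t}\nu_l+\sum_{l<t}g_l,\qquad y_t=\nabla\Phi(z_t,s_t),\qquad g_t=\frac{y_t-x_t}{\sqrt{r^2+\|y_t-x_t\|^2}}.\tag{17}$$

The learner is thus charged for its distance from $y_t$, and the charge itself pushes $y_t$ further away. Define

$$H_t=\nabla^2\Phi(z_t,s_t),\qquad e_t=\eta+\sqrt{r^2+\|y_t-x_t\|^2}.$$

The first lemma relates the regret to the tracking errors $e_t$.

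**Lemma 3.** *Against (17), every protocol satisfies*

$$\begin{aligned}\mathbb ER\ge{}&\mathbb E\mathcal M(\nu_1+s_1\zeta)-\mathbb E\mathcal M\Big(\sum_t\nu_t\Big)-s_{T+1}w-\tfrac32D\sqrt T-rT\\&+\sum_t\mathbb E\big[e_t-(s_t-s_{t+1})s_t\operatorname{tr}H_t\big].\end{aligned}\tag{18}$$

*Proof.* Put $\nu_{T+1}=0$. Joint convexity and (7) give

$$\Phi(z_{t+1},s_{t+1})\ge\Phi(z_t,s_t)+\langle y_t,g_t+\nu_{t+1}\rangle-(s_t-s_{t+1})s_t\operatorname{tr}H_t.$$

Here $\mathbb E\langle y_t,\nu_{t+1}\rangle=0$. Also $\langle g_t,y_t-x_t\rangle\ge e_t-\eta-r$, because $a^2/\sqrt{r^2+a^2}\ge\sqrt{r^2+a^2}-r$.

Sum over $t$ and apply (8) at both ends. The claim follows from the subadditivity of $\mathcal M$ and from $\phi(0)+\eta T\le\frac32D\sqrt T$. ∎

The second lemma shows that small tracking errors require many bits.

**Lemma 4.** *Let $I$ be an interval of $k$ rounds. Suppose its first shift $\nu$ has density $p$ and its other shifts are zero. Let $p'$ be any probability density for which the logarithm below is integrable. Conditionally on all random bits of the protocol and all earlier shifts,*

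$$\mathbb E\sum_{t\in I}\frac{(\operatorname{tr}H_t-\eta)_+}{e_t}\le kb\ln2+\mathbb E\ln\frac{p(\nu)}{p'\big(\nu+\sum_{t\in I}g_t\big)}.\tag{19}$$

*Proof.* Let $\psi(v)=\sqrt{r^2+\|v\|^2}$, which is smooth and convex. For a fixed decision $x$, one step of (17) is the smooth map

$$z\mapsto z+\nabla\psi\big(\nabla\Phi(z,s_t)-x\big).\tag{20}$$

*The map is injective.* Suppose $z+g=z'+g'$, where $y,g$ and $y',g'$ correspond to $z$ and $z'$. Then

$$\langle z-z',y-y'\rangle+\langle g-g',y-y'\rangle=0.$$

The second term is nonnegative because $\psi$ is convex. The first is at least $\|y-y'\|^2/\eta$, by adding two instances of (9). Hence $y=y'$, so $g=g'$ and $z=z'$.

*The map expands volume.* At $z_t$, with $x=x_t$, its Jacobian matrix is $I_d+Q_tH_t$, where

$$Q_t=\frac{I_d-g_tg_t^\top}{e_t-\eta}\succ0.$$

The matrix $Q_tH_t$ is similar to $Q_t^{1/2}H_tQ_t^{1/2}$. Its eigenvalues therefore lie in $[0,\eta/(e_t-\eta)]$, and their sum is at least $(\operatorname{tr}H_t-\eta)_+/(e_t-\eta)$. Using $\ln(1+a)\ge a/(1+a)$, we obtain

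$$\ln\det(I_d+Q_tH_t)\ge\frac{(\operatorname{tr}H_t-\eta)_+}{e_t}.\tag{21}$$

*There are few decision sequences.* Under our conditioning, the run before $I$ is fixed. Learner $i$ has zero losses, so its decisions in $I$ are determined by the words it hears in $I$. There are at most $2^{kb}$ possible decision sequences $\mathbf x$.

For each $\mathbf x$, let $E_{\mathbf x}$ be the set of shifts $\nu$ that produce it. Let $F_{\mathbf x}(\nu)$ be the value of $\nu+\sum_{t\in I}g_t$ when the decisions are held fixed at $\mathbf x$. Up to translations, $F_{\mathbf x}$ is a composition of maps (20), so it is smooth and injective. By a change of variables,

$$\int_{E_{\mathbf x}}p'(F_{\mathbf x}(\nu))\det DF_{\mathbf x}(\nu)\,d\nu\le1.$$

Summing over $\mathbf x$ gives

$$\mathbb E\left[\frac{p'(\nu+\sum_{t\in I}g_t)}{p(\nu)}\prod_{t\in I}\det(I_d+Q_tH_t)\right]\le2^{kb}.$$

Jensen's inequality and (21) prove (19). ∎

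We now combine the two lemmas, using a single Gaussian shift.

**Lemma 5.** *Let $A\ge1$, $s=\sqrt{T/b}/(4A)$ and $s_t=s(T+1-t)/T$. Let $\nu_1=s\xi$, where $\xi$ is standard Gaussian, and let all other shifts be zero. If $\mathbb E\langle\xi,g_t\rangle\le A\sqrt{bT}$ for every $t$, then*

$$\mathbb ER\ge\frac w{24A}\sqrt{\frac Tb}-\frac32D\sqrt T-rT.\tag{22}$$

*Proof.* Apply Lemma 4 to the whole horizon, with $p=p'$ the density of $\mathcal N(0,s^2I_d)$. The logarithm in (19) equals

$$\frac{\langle\xi,\sum_tg_t\rangle}{s}+\frac{\|\sum_tg_t\|^2}{2s^2}.$$

Since $e_t\ge\eta$, $b\ge1$ and $\sqrt{bT}=T/(4As)$, we get

$$\mathbb E\sum_t\frac{\operatorname{tr}H_t}{e_t}\le T+bT\ln2+\frac{AT\sqrt{bT}}s+\frac{T^2}{2s^2}\le\frac{7T^2}{8s^2}.$$

By (7), $s_t\operatorname{tr}H_t\le w$. Together with $s_t\le s$ and the AM–GM inequality, this gives

$$(s_t-s_{t+1})s_t\operatorname{tr}H_t\le\frac sT\sqrt{sw\operatorname{tr}H_t}\le e_t+\frac{s^3w}{4T^2}\cdot\frac{\operatorname{tr}H_t}{e_t}.$$

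So the last sum in (18) is at least $-\frac7{32}sw$. The first three terms of (18) add up to $(\sqrt2-1)sw$. Finally, $\sqrt2-1-\frac7{32}>\frac16$. ∎

If $d\le bT$, then $\mathbb E\langle\xi,g_t\rangle\le\mathbb E\|\xi\|\le\sqrt{bT}$. Lemma 5 with $A=1$ and $r=D/(2\sqrt T)$ yields

$$\frac{(n-1)Gw}{24}\sqrt{\frac Tb}\le\mathcal R_T+2nGD\sqrt T\le25\,\mathcal R_T,$$

where the last step uses (16). Together with (16), this proves Theorem 2. ∎

### Proof of Theorem 3

*Upper bound.* Use the regularized base with $\eta=D/\sqrt J$. For an integer $\ell\ge2$, take $m=\ell\Delta$, $q=1$ and $N=2^{(\ell-1)\Delta b}$. By (5),

$$\limsup_{T\to\infty}\frac{\mathcal R_T}{nG\sqrt T}\le\sqrt m\big(2\sigma w+3\sqrt{\sigma wD}+10D\big)\le(2+\epsilon)\sqrt m\,\sigma w+\Big(10+\frac9{4\epsilon}\Big)D\sqrt{\ell\Delta}.$$

We have

$$2b\ln2\cdot m\sigma^2=\frac\ell{\ell-1}\cdot\frac{2\ln N}{\mu_N^2}.$$

Since $N\ge2^{\ell-1}$, this tends to $1$ as $\ell\to\infty$, uniformly in $b$ and $\Delta$. Choosing $\ell$ large in terms of $\epsilon$ proves the bound.

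*Lower bound.* We refresh the shift often, so that Lemma 4 applies on intervals where $\operatorname{tr}H_t$ is almost constant. Fix $\epsilon\in(0,1)$ and put $\kappa=(1+\epsilon)b\ln2$. Choose an integer $k$ with $d\ln(1+k)\le\epsilon kb\ln2$. In this proof, $O(\cdot)$ may depend on $\mathcal K,d,b,\epsilon,k$, but not on $T$ or the protocol.

Divide time into intervals of $k$ rounds. The first shift of each interval is uniform on the unit ball, and the others are zero. Set

$$r=\frac D{\sqrt T},\qquad s_t^2=\frac2\kappa\,(T+1-t+\epsilon T).$$

Then

$$(s_t-s_{t+1})s_t=\frac2\kappa\cdot\frac{s_t}{s_t+s_{t+1}}=\frac1\kappa+O(1/T),\qquad \operatorname{tr}H_t\le\frac w{s_t}=O(T^{-1/2}).\tag{23}$$

Consider a full interval $I$, and condition as in Lemma 4. Taking $p'$ uniform on the ball of radius $1+k$ gives

$$\mathbb E\sum_{t\in I}\frac{(\operatorname{tr}H_t-\eta)_+}{e_t}\le kb\ln2+d\ln(1+k)\le k\kappa.\tag{24}$$

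Let $\gamma_s$ be the density of $\mathcal N(0,s^2I_d)$. Then

$$\operatorname{tr}\nabla^2\Phi(z,s)=\int\langle\nabla\phi(z'),\nabla\gamma_s(z-z')\rangle\,dz'.$$

Here $\|\nabla\phi\|\le D$. By scaling, the first derivatives of $\nabla\gamma_s$ in space and in $s$ have $L^1$ norm $O(s^{-2})$. So the trace is $O(1/T)$-Lipschitz in $(z,s)$ for $s\ge s_{T+1}$.

During $I$, the point $z_t$ stays within distance $k$ of a point fixed by the conditioning, and $s_t$ changes by $O(T^{-1/2})$. Hence there is a number $a\ge0$, fixed by the conditioning, with

$$\operatorname{tr}H_t-\eta-O(1/T)\le a\le(\operatorname{tr}H_t-\eta)_+\qquad(t\in I).$$

Now use $e_t\ge2a/\kappa-a^2/(\kappa^2e_t)$ together with (24):

$$\mathbb E\sum_{t\in I}e_t\ge\frac{2ka}\kappa-\frac a{\kappa^2}\cdot k\kappa=\frac{ka}\kappa.$$

By (23), each full interval contributes at least $-k\eta/\kappa-O(1/T)$ to the last sum in (18). A final incomplete interval contributes at least $-O(1)$. The whole sum is thus at least $-D\sqrt T/\ln2-O(1)$.

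Also, $\mathbb E\mathcal M(\nu_1+s_1\zeta)\ge s_1w$ by Jensen's inequality, and $\mathbb E\mathcal M(\sum_t\nu_t)\le D\sqrt T$ by independence. Lemma 3 gives

$$\mathbb ER\ge\big(\sqrt{1+\epsilon}-\sqrt\epsilon\big)\,w\sqrt{\frac{2T}\kappa}-\Big(\frac72+\frac1{\ln2}\Big)D\sqrt T-O(1).$$

Since $\frac72+\frac1{\ln2}<5$, dividing by $\sqrt T$ and letting $T\to\infty$ and then $\epsilon\to0$ finishes the proof. ∎

### Proof of Theorem 4

Put $B=bT$. Select $2^{B+1}$ points of $\mathcal K$ greedily, each as far as possible from those already chosen. Call this set $F^*$, and let $\delta>0$ be its minimum separation. Every point of $\mathcal K$ lies within $\delta$ of $F^*$.

*Upper bound.* The regularized case of Theorem 1 uses $D$ only as a bound on norms, so it applies to $\operatorname{conv}F^*$. Restricting to this set adds at most $nGT\delta$ to the regret. By Sudakov's inequality, $T\delta=O(w(F^*)\sqrt{T/b})$, and $w(F^*)\le w_B$.

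*Lower bound.* We begin with a counting argument. Let the adversary draw $x^*$ uniformly from $F^*$, and let $g_t$ be the unit vector along $x^*-x_t$, or zero if they coincide. Then $R\ge T\|x^*-\bar x\|$, where $\bar x$ is the average decision.

Given the protocol's random bits, $\bar x$ has at most $2^B$ possible values. Each is at distance less than $\delta/2$ from at most one point of $F^*$. So $\|x^*-\bar x\|\ge\delta/2$ with probability at least $1/2$, and

$$\mathcal R_T\ge(n-1)GT\delta/4.\tag{25}$$

The next lemma replaces the assumption $d\le bT$. Statements of this type were studied by Milman and Szarek (2000). We give a direct proof.

**Lemma 6.** *Let $F\subset\mathcal K$ and $X\subset\mathbb R^d$ satisfy $|F|\le2^{B+1}$ and $|X|\le2^B$. Put $L=\lceil\log_2T\rceil$ and $r=(2L+4)\delta+D/\sqrt T$. There is a function $\Gamma\ge0$ with $\mathbb E\Gamma(\zeta)\le4\sqrt B$ such that, for all $\xi\in\mathbb R^d$, $y\in\operatorname{conv}F$ and $x\in X$,*

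$$\langle\xi,y-x\rangle\le\Gamma(\xi)\big(\|y-x\|+r\big).$$

*Proof.* Let $P=F\cup F^*$. Let $U$ consist of the normalizations of all nonzero vectors $(a+a')/2-a''$, where $a,a'\in P$ and $a''\in P\cup X$. Then $|U|\le2^{3B+7}$. The function $\Gamma(\xi)=\max_{u\in U}|\langle\xi,u\rangle|$ satisfies

$$\mathbb E\Gamma(\zeta)\le\sqrt{2(3B+8)\ln2}\le4\sqrt B.$$

Fix $\xi$, $y$ and $x$, and let $Y_0\in F$ be a random point with mean $y$. Obtain $Y_{l+1}$ by averaging two independent copies of $Y_l$ and rounding to a nearest point of $P$. The average lies in $\mathcal K$, so the rounding error has norm at most $\delta$. It is also zero or parallel to a vector of $U$. Therefore

$$\|\mathbb EY_L-y\|\le L\delta,\qquad|\langle\xi,\mathbb EY_L-y\rangle|\le L\delta\,\Gamma(\xi).$$

The deviations $v_l=(\mathbb E\|Y_l-\mathbb EY_l\|^2)^{1/2}$ satisfy $v_0\le D$ and $v_{l+1}\le v_l/\sqrt2+\delta$. Thus $v_L\le D/\sqrt T+4\delta$.

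Since $Y_L-x$ is also zero or parallel to a vector of $U$,

$$\langle\xi,y-x\rangle\le\Gamma(\xi)\big(L\delta+\mathbb E\|Y_L-x\|\big)\le\Gamma(\xi)\big(2L\delta+v_L+\|y-x\|\big).\qquad∎$$

Take any $F\subset\mathcal K$ with $|F|\le2^{B+1}$. Run the adversary of Lemma 5 with $A=6$, with $r$ from Lemma 6, and with its potential built on $\operatorname{conv}F$. Lemmas 3–5 remain valid, with $w(F)$ in place of $w$. Indeed, they use $D$ only as a bound on norms and place no restriction on $x_t$, and shrinking the comparator set can only decrease $R$.

Fix $t$ and the protocol's random bits, and let $X$ be the set of possible values of $x_t$. This set has at most $2^B$ elements and does not depend on $\xi$. Lemma 6 and (17) give $\langle\xi,g_t\rangle\le\sqrt2\,\Gamma(\xi)$. Hence $\mathbb E\langle\xi,g_t\rangle\le6\sqrt B$, and Lemma 5 yields

$$\frac{w(F)}{144}\sqrt{\frac Tb}\le\frac{\mathcal R_T}{(n-1)G}+\frac52D\sqrt T+(2L+4)T\delta.$$

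By (16) and (25), the right side is $O(\ln(2T))\cdot\mathcal R_T/(nG)$. Taking the supremum over $F$ and combining with (16) completes the proof. ∎

## Examples

The lower bound (16) holds even with unlimited bandwidth. By Theorem 2, for $T\ge\max\{\Delta,d\}$, the bandwidth needed to match it within a constant factor is

$$b^*=\Theta\Big(1+\frac{w^2}{D^2\Delta}\Big).$$

Standard estimates of Gaussian width give the following orders.

| Decision set | Dimension | $w^2/D^2$ | $b^*$ |
|---|---|---|---|
| Euclidean ball or cube | $d$ | $d$ | $1+d/\Delta$ |
| $\ell_1$ ball | $d$ | $\ln(2d)$ | $1+\ln(2d)/\Delta$ |
| Trace-norm ball of $h\times k$ matrices | $hk$ | $h+k$ | $1+(h+k)/\Delta$ |

The last row is the domain used in the experiments of Wang et al. (2023), whose messages contain $hk$ real numbers. On a network of bounded diameter, $\Theta(h+k)$ bits per round are necessary and sufficient for the optimal worst-case regret over this domain.

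## Conclusion and Future Work

We have characterized the minimax regret of bandwidth-limited D-OCO against an adaptive adversary, for every convex set and every network. The costs of delay and bandwidth add, and the latter is proportional to the Gaussian width. The perturbation cost of FPL is therefore a cost that every protocol pays when bits are scarce.

Three questions remain. Theorem 4 leaves a logarithmic gap when $bT<d$. Our protocol uses shared randomness, and we have not determined whether it is needed. Finally, our proofs rely on Euclidean bounds on the gradients, and other norms may call for a different measure of width.
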